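# The Price of Looking Ahead in Synthetic Regression for Large Portfolio Allocation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A large portfolio can be formed by a Lasso regression of a synthetic response on asset returns. Li et al. (2021) generate the response for each date from all the other dates. In this article, we ask what this leave-one-out device guarantees when the generating rule is arbitrary. We find that the past, the present and the future have different prices. Dependence on earlier dates needs no restriction. If a response has mean-square sensitivity $V$ to its own date, its worst-case cost in squared Sharpe ratio is $(1+\theta)^2V$, where $\theta$ is the squared maximum Sharpe ratio. If that date is left out and the total sensitivity to later dates is $F$, the cost is $(1+\theta)^2(F/n)\log(n/F)$. The logarithm cannot be removed, but it disappears if the sensitivity to earlier dates is counted as well. The constants are asymptotically exact, and these costs are added to the usual sparse estimation error with no factor involving the sparsity or the number of assets. The main tool is a decomposition of a leave-one-out sum into coordinatewise martingales and a remainder with a dimension-free bound.

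**KEYWORDS** Algorithmic stability; Leave-one-out; Look-ahead bias; Penalized least squares; Portfolio allocation

## 1. Introduction

The tangency portfolio of Markowitz (1952) is proportional to the coefficient vector in a regression of a constant on excess returns. This makes penalized regression a natural tool when there are many assets; see Britten-Jones (1999), Brodie et al. (2009), and Ao, Li, and Zheng (2019).

The response in such a regression is chosen by the investor, and is usually computed from the returns that also serve as covariates. Li et al. (2021) were concerned about the resulting correlation within the sample, and proposed to compute the $i$th response without the $i$th observation. Their argument for this step is intuitive. Each response still depends on all the other rows of the design, so the regression is not strictly exogenous. It depends on later rows too, so martingale arguments do not apply. How much protection does leaving out one date give?

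The closest results come from algorithmic stability; see Bousquet and Elisseeff (2002), Feldman and Vondrák (2019), and Bousquet, Klochkov, and Zhivotovskiy (2020). Nguyen-Cung and Nguyen (2026) removed the last superfluous logarithm from these bounds, and Dewasurendra (2026) proved a matching lower bound. Take $n$ dates and $p$ assets with bounded returns, and suppose that replacing one date moves each response by at most $\beta$. Applying these results to each asset, the usual Lasso argument gives a squared error of order

$$
\frac{s\log p}{n}+s\beta^2\log^2p \tag{1}
$$

for a portfolio of $s$ assets. Kissel and Lei (2023) treat many cross-validated sums simultaneously, under tail conditions on first and second differences. All these results restrict the dependence on the past as much as that on the future. In addition, (1) charges for instability once for each asset held. One-sided conditions do appear in anticipating stochastic calculus, where Alòs and Nualart (1998) bound a scalar Skorokhod integral using two derivatives with respect to the future.

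In this article, we use only first differences, only in mean square, and only with respect to the present and the future. We show that instability is charged once for the whole portfolio, and we determine the worst-case charge with its constant. To our knowledge, the sharp one-sided bound is new even for a single sum. Our differences are taken one shock at a time, whereas $\beta$ refers to a whole date, so neither kind of stability condition implies the other.

Section 2 introduces the model and three measures of sensitivity. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Synthetic Regression With a General Response

### 2.1. The Market and the Portfolio

The excess returns of $p$ assets are

$$
Y_i=c_i\mu+\Gamma\xi_i,\qquad i=1,\dots,n, \tag{2}
$$

where the shocks $\xi_i=(\xi_{i1},\dots,\xi_{iN})^{\rm T}$ are independent $N(0,I_N)$ vectors. The unknown constants $c_i$ satisfy $\sum_ic_i^2=n$. Put $\Sigma=\Gamma\Gamma^{\rm T}$ and $\theta=\mu^{\rm T}\Sigma^{-1}\mu$.

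The Gaussian $q$-factor model $Y=AX+\epsilon$ of Li et al. (2021) is the case $c_i\equiv1$, $N=p+q$ and $\Gamma=(\Sigma_0^{1/2},A\Sigma_x^{1/2})$, where $\Sigma_x={\rm cov}(X)$ and $\Sigma_0={\rm cov}(\epsilon)$ is diagonal. We let the premium $c_i$ vary because an investor then has a reason to use a response that changes with the date. At every date, the optimal portfolio is a multiple of $\Sigma^{-1}\mu$.

A *response* is any vector $z=(z_1,\dots,z_n)^{\rm T}$ of measurable functions of the shocks, and possibly of independent randomization, such that $|z_i|\le B$. The synthetic regression portfolio $\hat w$ is a minimizer of

$$
\frac1{2n}\sum_{i=1}^n(z_i-Y_i^{\rm T}w)^2+\lambda\|w\|_1 . \tag{3}
$$

We study its direction, which determines its Sharpe ratio. The loss is

$$
\mathcal L(w)=\theta-\frac{(w^{\rm T}\mu)_+^2}{w^{\rm T}\Sigma w},\qquad \mathcal L(0)=\theta .
$$

The signal carried by the response is $\kappa=n^{-1}\sum_ic_iz_i$. When $c_i\equiv1$, this is the average response.

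### 2.2. Sensitivity of the Response

Let $E_{kj}$ integrate out the single shock $\xi_{kj}$, and let $E_k$ integrate out all of $\xi_k$. The influence of date $k$ on the $i$th response is

$$
I_{ik}=\sum_{j=1}^NE(z_i-E_{kj}z_i)^2 .
$$

Define

$$
V=\frac1n\sum_iE(z_i-E_iz_i)^2,\qquad
F=\frac1n\sum_i\sum_{k>i}I_{ik},\qquad
D=\frac1n\sum_i\sum_{k\ne i}I_{ik}.
$$

These measure sensitivity to the present date, to later dates, and to all other dates. A response is *leave-one-out* if $V=0$. A response computed from the past alone has $V=F=0$, however large $D$ may be.

We also need the function

$$
\Psi(x)=\inf_{\tau>0}\{(1+\tau)x+\tau B^2\}\log(1+1/\tau).
$$

It is nondecreasing and $\Psi(0)=0$. The choice $\tau=x/\log(1/x)$ gives

$$
\Psi(x)\le\{1+o(1)\}\,x\log(1/x)\qquad\text{as }x\downarrow0. \tag{4}
$$

## 3. Asymptotic Properties

The constants $B$ and $L$ are fixed. All other quantities may depend on $n$.

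**Assumption 1.** We have $\theta\le L$, $\max_j|\mu_j|\le L$ and $\max_j\sum_l|\Gamma_{jl}|\le L$. The smallest eigenvalue of $\Sigma$ is at least $L^{-2}$.

**Assumption 2.** The vector $\Sigma^{-1}\mu$ has at most $s$ nonzero entries, where $s\ge1$. Moreover, $n\le p$, $N\le2p$ and $\log p=o(n)$.

In the factor model with fixed $q$, the conditions on $\Gamma$ and $\Sigma$ hold if the asset variances are bounded above and the idiosyncratic variances are bounded away from zero. The largest eigenvalue of $\Sigma$ may be of order $p$.

The correlation within the sample between the response and the shocks is expressed by $T=n^{-1}\sum_iz_i\xi_i$. Our first result describes this vector. It is nonasymptotic, and needs neither the assumptions above nor normality.

**Theorem 1.** Let the $\xi_{ij}$ be independent, with $Ee^{t\xi_{ij}}\le e^{t^2/2}$ for all real $t$. Let $z$ be a leave-one-out response.

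(a) There is a decomposition $T=G+R$ such that, for all $j$ and $t$,

$$
Ee^{tG_j}\le\exp\Big(\frac{t^2B^2}{2n}\Big),\qquad E\|R\|_2^2\le\Psi(F/n).
$$

(b) For every $\eta\in(0,1]$, there is a decomposition $T=G+R$ such that, for all $j$ and $t$,

$$
Ee^{tG_j}\le\exp\Big(\frac{t^2B^2}{2\eta^2n}\Big),\qquad E\|R\|_2^2\le(1+\eta)\frac Dn .
$$

The bound on $G_j$ in (a) is the one that a response independent of the data would satisfy. The whole effect of looking ahead is in $R$, and the bound on $R$ does not involve the dimension. When $F=0$, part (a) is the usual exponential martingale inequality.

**Theorem 2.** Suppose Assumptions 1 and 2 hold. For every $\varepsilon>0$ there is $C=C(\varepsilon,B,L)$ such that, for all large $n$, every $\lambda\ge C\sqrt{\log p/n}$ and every response,

$$
E\{\kappa_+^2\mathcal L(\hat w)\}\le(1+\varepsilon)(1+\theta)^2\big(\sqrt V+\sqrt Q\big)^2+Cs\lambda^2,
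$$

where $Q=\min\{\Psi(F/n),\,D/n\}$.

At the smallest permitted $\lambda$, the last term has order $s\log p/n$. This is the familiar sparse rate, as in Bickel, Ritov, and Tsybakov (2009) and Cai and Zhang (2019). The first term is the new part. It shows that a leave-one-out response with $\kappa$ bounded below keeps the sparse rate whenever $F=O(s)$, with no condition on how it uses the past.

The next theorem shows that each of the three costs is attained.

**Theorem 3.** Suppose Assumptions 1 and 2 hold with $c_i\equiv1$, $\theta\ge1/L$ and $B>1$. Suppose the first asset is pure noise: $Y_{i1}=\xi_{i1}$, and no other asset loads on this shock. Let $v_n\to0$ and $d_n/n\to0$, and consider responses with values in $[1,B]$ in one of the following classes.

| Case | Class $\mathcal Z_n$ | Rate $r_n$ |
|---|---|---|
| (i) Own date used | $V\le v_n,\ D=0$ | $v_n$ |
| (ii) Leave-one-out, both sides restricted | $V=0,\ D\le d_n$ | $d_n/n$ |
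| (iii) Leave-one-out, only the future restricted | $V=0,\ F\le d_n$ | $(d_n/n)\log(n/d_n)$ |

If $\lambda\sqrt{n/\log p}\to\infty$ and $s\lambda^2=o(r_n)$, then

$$
\sup_{z\in\mathcal Z_n}E\mathcal L(\hat w)=\{1+o(1)\}(1+\theta)^2r_n .
$$

Cases (i) and (ii) give the value of leaving one out. A given amount of sensitivity costs $n$ times less when it is placed on the other dates. Case (iii) shows that the past and the future interact. Dependence on the past is harmless alone, yet it can multiply the cost of looking ahead by $\log(n/d_n)$, and asymptotically by no more.

The theorems also locate the threshold for consistency. In this market, with $\lambda\sqrt{n/\log p}\to\infty$ and $s\lambda^2\to0$, the worst-case loss over the class in (iii) tends to zero if and only if $d_n=o(n)$. Sufficiency is Theorem 2. For necessity, note that the classes increase with $d_n$ and that $r_n$ in Theorem 3 may tend to zero arbitrarily slowly.

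## 4. Examples

### 4.1. Responses That Treat All Dates Alike

Let $c_i\equiv1$. The response of Ao, Li, and Zheng (2019) is one positive random number, common to all dates. It only rescales the Lasso path of the constant response, so the Sharpe ratios along the path are unchanged. Thus the cost in Theorem 3(i) is not incurred by every response that uses its own date.

Li et al. (2021) take $z_i=\sigma(1+\theta_i)\theta_i^{-1/2}$, where $\sigma$ is the risk target and $\theta_i$ is a plug-in estimate of $\theta$ computed without date $i$. Their proofs require $\theta_i$ to be consistent. This is problematic when $p>n$, because $E\theta_i=\theta+p/(n-1)$ even if $\Sigma$ is known. We do not rely on their theorems. Theorem 2 applies to any bounded version of their response, whether or not it estimates anything consistently.

For a comparison with (1), take $z_i=\psi(\beta\sum_{k\ne i}\tilde w^{\rm T}Y_k)$. Here $\tilde w$ is a fixed portfolio of unit variance and $\psi:\mathbb R\to[1,B]$ is 1-Lipschitz. The Gaussian Poincaré inequality gives $D\le n\beta^2$. With $\lambda$ at the smallest level permitted in Theorem 2,

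$$
E\mathcal L(\hat w)=O(s\log p/n+\beta^2).
$$

If $s=\sqrt n$, $\beta=n^{-1/4}$ and $p$ is polynomial in $n$, the sparse rate is retained, although (1) diverges.

### 4.2. Responses From a Moving Window

If the premium changes sign and averages to zero, a constant response has $\kappa=0$. It is then natural to track $c_i$ with returns on both sides of date $i$. Consider

$$
z_i=\psi_i\Big(h^{-1/2}\sum_{i<k\le\min(i+h,n)}\tilde w_i^{\rm T}Y_k\Big).
$$

The portfolio $\tilde w_i$ and the function $\psi_i$ may be chosen from the data before date $i$ in any way, including model selection and cross-validation. In particular, $\psi_i$ can incorporate the earlier half of a two-sided window. We require only that $\tilde w_i^{\rm T}\Sigma\tilde w_i\le1$, and that $\psi_i$ be 1-Lipschitz and bounded by $B$.

These conditions give no control of the sensitivity to the past, so the stability bounds of Section 1 do not help. However, $V=0$, and the Poincaré inequality gives $F\le1$. Since $\Psi(1/n)=O(\log n/n)$, the same tuning gives

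$$
E\{\kappa_+^2\mathcal L(\hat w)\}=O(s\log p/n)
$$

for every window length $h$. If date $i$ is added to the window, then $V\le1/h$, and the guarantee becomes $O(s\log p/n+1/h)$.

### 4.3. Sparse Regression Without Strict Exogeneity

The same argument covers regression errors that depend on the covariates of other observations.

**Corollary 1.** Suppose Assumptions 1 and 2 hold with $\mu=0$. Let $y_i=Y_i^{\rm T}w^0+z_i$, where $w^0$ has at most $s$ nonzero entries and $z$ is any response. Let $\hat w$ be the Lasso fit of $y$, with $\lambda$ as in Theorem 2. If $s\lambda^2+V+Q\to0$, then

$$
(\hat w-w^0)^{\rm T}\Sigma(\hat w-w^0)=O_p(s\lambda^2+V+Q).
$$

## 5. Conclusion

We have determined how much protection a leave-one-out response gives to a sparse portfolio regression. The response may use the past without restriction. Its total sensitivity to the future may grow at any rate $o(n)$ without destroying consistency, and the worst-case cost of that sensitivity is $(1+\theta)^2(F/n)\log(n/F)$.

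The lower bounds concern the estimator (3) in the stated range of $\lambda$, and are not minimax bounds over all portfolio rules. We have not studied how to scale the portfolio to a risk target. We also leave open whether Theorem 1 remains true when $I_{ik}$ is replaced by the smaller quantity $E(z_i-E_kz_i)^2$.

## Appendix A: Proofs of the Theorems

Let $\mathbb Y$ be the $n\times p$ matrix of returns. Write $\|x\|_n^2=n^{-1}\sum_ix_i^2$ for $x\in\mathbb R^n$, and $\|w\|_K^2=w^{\rm T}Kw$ for a positive definite matrix $K$. Put

$$
M=\Sigma+\mu\mu^{\rm T},\qquad \hat M=n^{-1}\mathbb Y^{\rm T}\mathbb Y,\qquad b=M^{-1}\mu=\frac{\Sigma^{-1}\mu}{1+\theta}.
$$

**Proof of Theorem 1.** We modify the response separately for each column of shocks. Removing one covariate at a time is an idea used by El Karoui et al. (2013). The variance calculation in (b) is a discrete relative of the usual bound for the Skorokhod integral (Nualart 2006).

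We use the Hoeffding decomposition over the $nN$ shocks, with any randomization held fixed; see Efron and Stein (1981). For $S\subset\{1,\dots,n\}\times\{1,\dots,N\}$, let $\mathcal H_S$ be the space of square-integrable functions of the shocks in $S$ that are annihilated by $E_{kj}$ for every $(k,j)\in S$. These spaces are orthogonal, and $z_i=\sum_Sz_{i,S}$ with $z_{i,S}\in\mathcal H_S$. We have

$$
\sum_SEz_{i,S}^2\le B^2,\qquad E(z_i-E_{kj}z_i)^2=\sum_{S\ni(k,j)}Ez_{i,S}^2 . \tag{A1}
$$

Since $V=0$, only sets $S$ with no entry in row $i$ occur in $z_i$. The shocks have mean zero and variance at most one. For such $S$, therefore,

$$
\xi_{ij}z_{i,S}\in\mathcal H_{S\cup\{(i,j)\}},\qquad E(\xi_{ij}z_{i,S})^2\le Ez_{i,S}^2 . \tag{A2}
$$

*Part (a).* Define

$$
G_j=\frac1n\sum_i\xi_{ij}\Big(\prod_{k>i}E_{kj}\Big)z_i,\qquad R=T-G .
$$

Condition on the randomization and on all columns other than $j$. The coefficient of $\xi_{ij}$ in $nG_j$ is then a function of $\xi_{1j},\dots,\xi_{i-1,j}$, bounded by $B$. Successive conditioning gives the bound on $Ee^{tG_j}$.

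Let $f_{ij}(S)=\#\{k>i:(k,j)\in S\}$. Then

$$
nR_j=\sum_i\ \sum_{S:\,f_{ij}(S)\ge1}\xi_{ij}z_{i,S}.
$$

For a set $U$, let $K_j(U)$ consist of the rows $i$ such that $(i,j)$ is the only entry of $U$ in row $i$ and $f_{ij}(U)\ge1$. Put $n_j(U)=|K_j(U)|$. By (A2) and orthogonality,

$$
n^2ER_j^2=\sum_UE\Big(\sum_{i\in K_j(U)}\xi_{ij}\,z_{i,U\setminus\{(i,j)\}}\Big)^2 . \tag{A3}
$$

As $i$ runs through $K_j(U)$, the numbers $f_{ij}(U)$ are distinct positive integers. Hence, for any $\tau>0$,

$$
\sum_{i\in K_j(U)}\frac1{f_{ij}(U)+\tau n_j(U)}
\le\sum_{f=1}^{n_j(U)}\frac1{f+\tau n_j(U)}\le\log(1+1/\tau).
$$

Apply the Cauchy–Schwarz inequality in (A3) with these weights. Summing over $j$ and writing $S=U\setminus\{(i,j)\}$, we obtain

$$
n^2E\|R\|_2^2\le\log(1+1/\tau)\sum_i\sum_SEz_{i,S}^2\sum_{j:\,f_{ij}(S)\ge1}\Big\{f_{ij}(S)+\tau n_j\big(S\cup\{(i,j)\}\big)\Big\}. \tag{A4}
$$

Let $\nu_j(S)$ be the number of rows in which $S$ has exactly one entry, that entry being in column $j$. Then $n_j(S\cup\{(i,j)\})\le1+\nu_j(S)$. A row is counted by at most one column, so $\sum_j\nu_j(S)\le n$. The innermost sum in (A4) is thus at most

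$$
(1+\tau)\sum_jf_{ij}(S)+\tau n .
$$

By (A1), $\sum_i\sum_SEz_{i,S}^2\sum_jf_{ij}(S)=nF$. Consequently,

$$
E\|R\|_2^2\le\{(1+\tau)F/n+\tau B^2\}\log(1+1/\tau).
$$

Since $R$ does not depend on $\tau$, we may take the infimum.

*Part (b).* Let $\Pi$ be an independent random set that contains each date independently with probability $\eta$. Write $E_\Pi$ for the average over $\Pi$, and put

$$
z_i^{\Pi,j}=\Big(\prod_{k\in\Pi}E_{kj}\Big)z_i,\qquad G_j=\frac1n\sum_i\xi_{ij}E_\Pi z_i^{\Pi,j}.
$$

The variable $z_i^{\Pi,j}$ does not depend on whether $i\in\Pi$. Hence

$$
G_j=E_\Pi\Big\{\frac1{\eta n}\sum_{i\in\Pi}\xi_{ij}z_i^{\Pi,j}\Big\}.
$$

For fixed $\Pi$, the coefficients $z_i^{\Pi,j}$ are bounded by $B$ and are jointly independent of $\{\xi_{kj}:k\in\Pi\}$. Conditioning on them and using Jensen's inequality over $\Pi$ gives the bound on $Ee^{tG_j}$.

Let $|S|_j$ be the number of entries of $S$ in column $j$, and let $\alpha_k=1-(1-\eta)^k$, with $\alpha_0=0$. Then

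$$
nR_j=\sum_i\sum_S\alpha_{|S|_j}\,\xi_{ij}z_{i,S}.
$$

At most $|U|_j$ terms of this sum lie in any one space $\mathcal H_U$. By (A2) and the Cauchy–Schwarz inequality,

$$
n^2ER_j^2\le\sum_i\sum_S(|S|_j+1)\,\alpha_{|S|_j}^2\,Ez_{i,S}^2 .
$$

Since $\alpha_k\le\min(1,k\eta)$, we have $(k+1)\alpha_k^2\le(1+\eta)k$. Summing over $j$ and using (A1) gives $n^2E\|R\|_2^2\le(1+\eta)nD$. □

**Proof of Theorem 2.** For $\kappa>0$, projection onto a ray gives

$$
\kappa^2\mathcal L(w)=(1+\theta)^2\min_{t\ge0}\|tw-\kappa b\|_\Sigma^2\le(1+\theta)^2\|w-\kappa b\|_M^2 . \tag{A5}
$$

Fix $\eta\in(0,1/4]$ and let $z_i'=E_iz_i$. The operator $E_i$ is a contraction that commutes with each $E_{kj}$. Thus $z'$ is a leave-one-out response whose values of $F$ and $D$ do not exceed those of $z$. Using whichever part of Theorem 1 corresponds to the minimum in $Q$, write

$$
n^{-1}\sum_iz_i'\xi_i=G+R,\qquad E\|R\|_2^2\le(1+\eta)Q .
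$$

Let $c=(c_1,\dots,c_n)^{\rm T}$, $\kappa'=c^{\rm T}z'/n$ and $e=z-z'-(\kappa-\kappa')c$. Then $|\kappa|,|\kappa'|\le B$. The vector $e$ is an orthogonal projection of $z-z'$, so $E\|e\|_n^2\le V$.

Put $\bar\xi=n^{-1}\sum_ic_i\xi_i\sim N(0,I_N/n)$. From (2) and $Mb=\mu$,

$$
n^{-1}\mathbb Y^{\rm T}(z-e-\kappa\mathbb Yb)=g+\Gamma R,
$$

where

$$
g=\Gamma G+(\kappa-\kappa')\Gamma\bar\xi+\kappa(M-\hat M)b .
$$

Because $M\succeq\Sigma$ and $\Gamma^{\rm T}\Sigma^{-1}\Gamma$ is a projection, $\|\Gamma R\|_{M^{-1}}\le\|R\|_2$.

We have $\|\Gamma x\|_\infty\le L\|x\|_\infty$ and $\|b\|_M\le1$. Theorem 1, Lemma 1 and a union bound give an event $\mathcal E$, of probability $1-O(n^{-2})$ uniformly in $z$, on which (B1) holds and $\|g\|_\infty\le C_\eta\sqrt{\log p/n}$. Take the constant in the theorem so large that $\|g\|_\infty\le\lambda/2$ on $\mathcal E$ and $\rho B\le\eta\lambda$, where $\rho$ is defined in Lemma 1. Set

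$$
H=\frac{\|R\|_2+2L\lambda\sqrt s}{1-\eta}+\|e\|_n .
$$

On $\mathcal E$, we have

$$
\kappa_+^2\mathcal L(\hat w)\le(1+\theta)^2\Big(\frac{1+\eta}{1-\eta}\Big)^2H^2 . \tag{A6}
$$

If $H\le B$, this follows from (A5) and Lemma 2 with $w^0=\kappa b$. If $H>B$, it follows from $\kappa_+^2\mathcal L\le B^2\theta$.

By Minkowski's inequality,

$$
(EH^2)^{1/2}\le\frac{\sqrt{(1+\eta)Q}+2L\lambda\sqrt s}{1-\eta}+\sqrt V .
$$

The complement of $\mathcal E$ contributes $O(n^{-2})=o(s\lambda^2)$ to the expectation. Take expectations in (A6), use $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$, and choose $\eta$ small in terms of $\varepsilon$. □

**Proof of Corollary 1.** Here $b=0$ and $M=\Sigma$. With the notation of the preceding proof, $n^{-1}\mathbb Y^{\rm T}(y-e-\mathbb Yw^0)=g+\Gamma R$. Also $EH^2=O(s\lambda^2+V+Q)\to0$. Hence Lemma 2 applies with probability tending to one, and gives the result. □

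**Proof of Theorem 3.** Since $\kappa\ge1$, the upper bounds follow from Theorem 2 and (4).

For the lower bounds, write $x_i=\xi_{i1}$. We use responses $z_i=1+\delta+\zeta_i$, where $\zeta$ depends only on $x_1,\dots,x_n$ and independent randomization, and $|\zeta_i|\le\delta$ for a deterministic $\delta\to0$. These responses lie in $[1,B]$ for large $n$. Put $W=n^{-1}\sum_i\zeta_ix_i$.

*Step 1: It suffices to arrange that $EW^2\ge\{1-o(1)\}r_n$.*

Let $\mathbf e_1$ denote a first coordinate vector. The hypotheses give $M\mathbf e_1=\Gamma\mathbf e_1=\mathbf e_1$ and $b_1=0$. With $w^0=\kappa b+W\mathbf e_1$,

$$
n^{-1}\mathbb Y^{\rm T}(z-\mathbb Yw^0)=\Gamma(T-W\mathbf e_1)+\kappa(M-\hat M)b+W(M-\hat M)\mathbf e_1 . \tag{A7}
$$

The first coordinate of $T-W\mathbf e_1$ is $(1+\delta)n^{-1}\sum_ix_i$. Given $z$, each other coordinate is centered normal with variance at most $B^2/n$. Also $|W|\le\delta\|x\|_n$.

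Together with Lemma 1, these facts give an event $\mathcal E$ of probability $1-O(n^{-2})$ on which $|W|\le2\delta$, (B1) holds with $\eta=1/4$, and the maximum norm of (A7) is $O(\sqrt{\log p/n})=o(\lambda)$. Apply Lemma 2 with $r=0$, $e=0$ and sparsity $s+1$. Its condition on $H$ holds because $\lambda\sqrt s\to0$. Uniformly on $\mathcal E$,

$$
\|\hat w-w^0\|_\Sigma=O(\lambda\sqrt s)=o(\sqrt{r_n}).
$$

As $1\le\kappa\le1+2\delta$, it follows that

$$
\hat w_1=W+o(\sqrt{r_n}),\qquad \|\hat w\|_\Sigma^2=\{1+o(1)\}\frac{\theta}{(1+\theta)^2}.
$$

The first asset has mean zero and is independent of the rest. Hence $(w^{\rm T}\mu)^2\le\theta(\|w\|_\Sigma^2-w_1^2)$, and so $\mathcal L(w)\ge\theta w_1^2/\|w\|_\Sigma^2$. Therefore

$$
\{E\mathcal L(\hat w)\}^{1/2}\ge\{1-o(1)\}(1+\theta)\{E(W^2\mathbf 1_{\mathcal E})\}^{1/2}-o(\sqrt{r_n}).
$$

Finally, the Cauchy–Schwarz inequality gives $E(W^2\mathbf 1_{\mathcal E^c})=O(1/n)=o(r_n)$.

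*Step 2: Case (i).*

Take $\zeta_i=t\sin(tx_i)$ with $\delta=t=v_n^{1/4}$. Then $D=0$, $V\le t^4=v_n$, and $EW^2\ge(EW)^2=v_ne^{-t^2}$.

*Step 3: A family of leave-one-out responses.*

Let $\varphi_1,\dots,\varphi_n$ be independent uniform phases on $[0,2\pi]$. For $t>0$ and numbers $a_{ui}\ge0$, define

$$
\zeta_i=\sum_{u=i}^na_{ui}\cos\Big(\varphi_u+t\sum_{k\le u,\,k\ne i}x_k\Big).
$$

Then $V=0$. The phases make terms with different $u$ orthogonal. Since $E|e^{\mathrm itx_k}-Ee^{\mathrm itx_k}|^2=1-e^{-t^2}\le t^2$,

$$
I_{ik}\le\frac{t^2}2\sum_{u\ge\max(i,k)}a_{ui}^2,\qquad k\ne i. \tag{A8}
$$

Furthermore,

$$
nW=\sum_u{\rm Re}\Big\{e^{\mathrm i(\varphi_u+t\sum_{k\le u}x_k)}\sum_{i\le u}a_{ui}x_ie^{-\mathrm itx_i}\Big\}.
$$

Average over the phases, and then use $|E(x_ie^{-\mathrm itx_i})|=te^{-t^2/2}$, the expectation being the same for all $i$. This gives

$$
n^2EW^2=\frac12\sum_uE\Big|\sum_{i\le u}a_{ui}x_ie^{-\mathrm itx_i}\Big|^2
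\ge\frac{t^2e^{-t^2}}2\sum_u\Big(\sum_{i\le u}a_{ui}\Big)^2 . \tag{A9}
$$

*Step 4: Case (ii).*

Take $\delta=t=(2d_n/n)^{1/4}$. Let $a_{ni}=t$ for all $i$, and $a_{ui}=0$ for $u<n$. Then (A8) gives $D\le d_n$, and (A9) gives $EW^2\ge e^{-t^2}d_n/n$.

*Step 5: Case (iii).*

The hypotheses imply $nr_n/\log n\to\infty$, so $d_n\ge1$ for large $n$. Set

$$
\Lambda=\log(n/d_n),\qquad t=1/\Lambda,\qquad m=\lceil d_n\Lambda^4\rceil,\qquad \ell=\sum_{m\le h\le n/2}\frac1h .
$$

Then $\Lambda\to\infty$, $m=o(n)$ and $\ell\sim\Lambda$. Let $\mathcal U$ be the set of multiples of $m$ in $(n/2,n]$, so that $|\mathcal U|\sim n/(2m)$. Define

$$
a_{ui}=\frac a{u-i}\,\mathbf 1\{u\in\mathcal U,\ m\le u-i\le n/2\},\qquad
a=\Big(\frac{2nd_n}{t^2|\mathcal U|\ell}\Big)^{1/2}.
$$

By (A8) and (A9),

$$
F\le\frac{t^2}{2n}\sum_u\sum_{i\le u}(u-i)a_{ui}^2=\frac{t^2a^2|\mathcal U|\ell}{2n}=d_n
$$

and

$$
EW^2\ge\frac{t^2e^{-t^2}a^2|\mathcal U|\ell^2}{2n^2}=e^{-t^2}\frac{d_n\ell}n\sim r_n .
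$$

It remains to check the size of $\zeta_i$. For fixed $i$, the relevant values of $u-i$ are at least $m$ and are spaced $m$ apart. Also $(a/m)^2\sim4\Lambda^{-3}$. Hence

$$
|\zeta_i|\le\frac am\{1+\log(n/m)\}=O(\Lambda^{-1/2}),
$$

and we may take this bound as $\delta$. □

## Appendix B: Some Lemmas and Proofs

Both lemmas are versions of standard tools for the Lasso. We prove them in the forms needed for the exact constants.

**Lemma 1.** Under Assumptions 1 and 2, there are $C_0=C_0(L)$ and an absolute constant $c_0>0$ with the following properties. Put $\rho=C_0\sqrt{\log p/n}$. For each $\eta\in(0,1)$, with probability at least $1-2e^{-c_0\eta^2n}$,

$$
\|\mathbb Yv\|_n\ge(1-\eta)\|v\|_M-\rho\|v\|_1\qquad\text{for all }v. \tag{B1}
$$

For large $n$ and each fixed $v$ with $\|v\|_M\le1$, we have $\|(\hat M-M)v\|_\infty\le\rho$ with probability at least $1-p^{-2}$.

*Proof.* Multiply $\mathbb Y$ on the left by an orthogonal matrix that sends $(c_1,\dots,c_n)^{\rm T}$ to $(1,\dots,1)^{\rm T}$. This leaves $\hat M$ unchanged and makes the rows independent $N(\mu,\Sigma)$. Since $M_{jj}\le2L^2$, the second assertion follows from Bernstein's inequality for products of normal variables and a union bound.

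For the first assertion, we use the matrix deviation inequality of Liaw et al. (2017). Suppose $Z$ has $n$ independent rows, each with identity second-moment matrix and sub-Gaussian norm at most $K$. For every bounded set $\mathcal T$ and $u\ge0$, with probability at least $1-2e^{-u^2}$,

$$
\sup_{x\in\mathcal T}\big|\|Zx\|_2-\sqrt n\|x\|_2\big|\le CK^2\Big(E\sup_{x\in\mathcal T}|\gamma^{\rm T}x|+u\sup_{x\in\mathcal T}\|x\|_2\Big),
$$

where $\gamma$ is a standard normal vector and $C$ is absolute.

Take $Z=\mathbb YM^{-1/2}$, for which $K$ is an absolute constant, and

$$
\mathcal T=\{M^{1/2}v:\ \eta\|v\|_M+\rho\|v\|_1\le1\}.
$$

The expected supremum is at most $CL\sqrt{\log p}/\rho$, and the radius is at most $1/\eta$. For large $C_0$, and $u$ a small multiple of $\eta\sqrt n$, the right side is at most $\sqrt n$. Homogeneity now gives (B1). □

**Lemma 2.** Suppose (B1) holds with $\eta\le1/4$, and $M\succeq L^{-2}I_p$. Let $\hat w$ minimize (3) with an arbitrary vector $y$ in place of $z$. Let $w^0$ have at most $s$ nonzero entries, and suppose

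$$
n^{-1}\mathbb Y^{\rm T}(y-e-\mathbb Yw^0)=g+r,\qquad\|g\|_\infty\le\lambda/2 .
$$

If $H$ satisfies

$$
H\ge\frac{\|r\|_{M^{-1}}+2L\lambda\sqrt s}{1-\eta}+\|e\|_n\qquad\text{and}\qquad\rho H\le\eta\lambda,
$$

then $\|\hat w-w^0\|_M\le H(1+\eta)/(1-\eta)$.

*Proof.* Put $v=\hat w-w^0$ and $x=\|\mathbb Yv\|_n$. The optimality conditions for (3) imply

$$
x^2\le v^{\rm T}(g+r)+\|e\|_nx+\lambda(\|w^0\|_1-\|\hat w\|_1).
$$

If $J$ is the support of $w^0$, then

$$
\|w^0\|_1-\|\hat w\|_1\le2\|v_J\|_1-\|v\|_1\le2L\sqrt s\|v\|_M-\|v\|_1 .
$$

Combining these inequalities and then using (B1),

$$
x^2+\frac\lambda2\|v\|_1\le\big(\|r\|_{M^{-1}}+2L\lambda\sqrt s\big)\|v\|_M+\|e\|_nx\le Hx+\rho H\|v\|_1 .
$$

Since $\rho H\le\lambda/4$, we get $x^2+\lambda\|v\|_1/4\le Hx$. Hence $x\le H$ and $\|v\|_1\le H^2/\lambda$. A second use of (B1) gives

$$
(1-\eta)\|v\|_M\le H+\rho H^2/\lambda\le(1+\eta)H .\qquad\square
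$$
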